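# Lower Bounds for Predictors that Extrapolate the Central Path from its Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper constructs linear programs in $n$ variables whose central path resists extrapolation. We consider methods that receive the first $r$ derivatives of the path at each central point they visit, have no other access to the constraints, and must predict the next central point within a fixed factor in each component. For $1\le q\le\sqrt n$, every deterministic method of this kind needs $\Omega(\sqrt n\,q/\log(r+1))$ iterations to divide the gap by $2^q$, even with exact derivatives and unlimited computation. This order is exact when $q\ge\log n$ and the factor is at least 2. If every strictly feasible prediction is recentered for free, a deterministic method still needs $\Omega(\sqrt n/\log(nr))$ iterations to halve the gap. Randomized methods obey the first bound, with $\log(r+B)$ in the denominator, when the derivatives are given to $B\ge\log n$ bits.

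## 1 Introduction

Gonzaga [5] solved linear programs in $O(\sqrt n L)$ iterations by following the central path with a predictor that only lowers the penalty multiplier. He derived the differential equation of the path, and closed his paper by considering better predictors: Euler's method, adaptive steps and searches in two directions. He observed that the tangent supplies no direction that his algorithm did not already have.

Higher derivatives do supply new directions, and one projection matrix yields all of them. Extrapolation of barrier trajectories goes back to Fiacco and McCormick [4]. Power series methods for linear programming were developed by Karmarkar, Lagarias, Slutsman and Wang [7] and by Monteiro, Adler and Resende [9]. The derivatives may also be used to form rational approximants, to interpolate through earlier points, or to search the whole subspace that they span. We ask how much any such device can save.

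The known lower bounds address a different question. Sonnevend, Stoer and Zhao [15] measured the cost of linear extrapolation by a curvature integral. Todd and Ye [16] proved a bound of $\Omega(n^{1/3})$ iterations for long-step primal-dual algorithms. The redundant Klee–Minty cubes of Deza, Nematollahi and Terlaky [3] and of Mut and Terlaky [10] bring the exponent arbitrarily close to $1/2$, and are the closest precedents for our work. With very large coefficients, Allamigeon, Benchimol, Gaubert and Joswig [2] force exponentially many steps; Kaul and Végh [8] give a recent account and an extension.

Those results concern particular schemes, or count the segments of a polygon that stays near the path. A predictor of high order may cross many bends in one move. We know of no earlier bound that covers arbitrary predictors of growing order.

We prove that, in the model of section 1.1 and for accuracies of up to $\sqrt n$ bits, $r$ derivatives save a deterministic method at most a factor of order $\log r$ when its predictions must be correct within a fixed factor. Even if all strictly feasible predictions are accepted, such a method needs order $r=2^{\Omega(\sqrt n)}$ to halve the gap in a bounded number of iterations.

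**Borrowed ideas:** Building a problem while the method runs is the technique of Nemirovski and Yudin [11]. Chains that disclose one link at a time are standard in convex optimization [12]. Lower bounds are also known for methods that use high derivatives of an objective function [1], which is different information from ours. Repeated squaring is familiar from Khachiyan's example in semidefinite programming, see [13]. Here the constraints are linear, and the barrier function does the squaring.

Lemma 4.1 is a routine contraction argument. Theorem 5.4, which shows that our main bound has the right order, applies the classical conformal mapping of a strip, see Trefethen [17]. We include their proofs for completeness and claim no novelty for them.

### 1.1 The problem

We use the format of [5]:

$$\text{minimize } c'x \quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{1}$$

where $x\in\mathbb R^n$, the constraints include $e'x=n$, and $e=[1\ldots1]'$ is feasible and not optimal. Let $c^*$ be the optimal value, and set

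$$\operatorname{gap}(z)=\frac{c'z-c^*}{c'e-c^*}.$$

We write the penalty multiplier as $\exp(-t)$. The central point $x(t)$ is the minimizer, over the positive feasible points, of

$$f_t(x)=\exp(t)\,c'x+p(x),\qquad p(x)=-\sum_{i=1}^n\log x_i .$$

The path is smooth, and $c'x(t)$ decreases strictly from $c'e$ to $c^*$ as $t$ runs over $\mathbb R$. Its derivatives are denoted by $x^{(i)}(t)$. We write $\|h\|_x$ for the Euclidean norm of $[h_i/x_i]$.

**Algorithm 1.1** *Model of order $r\ge1$: given $n$ and $c$.*

> Repeat
>
> - Predictor: using all previous answers, propose $z\in\mathbb R^n$ and $t\in\mathbb R$.
> - Corrector: either report failure, or return $t,\ x(t),\ x^{(1)}(t),\ldots,x^{(r)}(t)$.
>
> Until the predictor decides to stop and outputs a point.

Each call to the corrector is one iteration. The method *attains $q$ bits* if its output is feasible and has gap at most $2^{-q}$. Thus $q$ measures accuracy, and is not the input length $L$.

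The predictor is an arbitrary function of its information. The dual slacks $\exp(-t)[1/x_i(t)]$ and their first $r$ derivatives can be computed from the answers, so primal-dual extrapolation is included.

**The correctors:** We study two kinds.

- A *$\kappa$-corrector*, with $\kappa>1$, must succeed whenever $z$ is within a factor $\kappa$ of $x(t)$, that is, $x_i(t)/\kappa\le z_i\le\kappa x_i(t)$ for all $i$. The point $z$ need not be feasible.
- A *free corrector* ignores the proposed $t$ and uses the one with $c'x(t)=c'z$. It must succeed whenever $z$ is positive and feasible and $c'z<c'e$, however close $z$ is to the boundary.

On other proposals a corrector may fail or succeed, and a method must work in either case.

**What is restricted:** The predictor sees neither $A$ nor the projection matrices, and it receives derivatives only at central points. Our bounds concern extrapolation of the path. They do not apply to all interior point methods.

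### 1.2 Outline of the construction

The variables are grouped in pairs. The cost pulls the first pair apart, and the barrier responds by raising the average of that pair. A linear constraint converts this rise into a spread of the second pair, and so on. A large spread passes along the chain with a loss of about one unit per pair. A small spread is essentially squared at each pair, because the barrier is symmetric in the two variables.

Section 2 establishes the estimates that we need, and shows that each bit of accuracy requires opening about $\sqrt n$ pairs.

In section 3 we adjust one coefficient so that a spread vanishes at the point visited by the method. After $\ell$ more pairs it vanishes to order $2^\ell$, and the rest of the chain has no effect on the derivatives of lower order. Section 4 obtains a similar effect with fixed coefficients and finite precision. The iterations are counted in section 5.

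## 2 Chains, barrier estimates, extensions

In all statements about chains, $R=\lfloor\sqrt n/2\rfloor\ge300$ and lengths are at most $n/4$. We set $n_j=n-2j$, so that $2R/n_j\le1/R$.

### 2.1 Chains

A *chain* of length $K\ge1$ assigns an orientation and a weight $\omega_j\in[1,2]$ to each pair $(x_{2j-1},x_{2j})$, $j\le K$. The orientation says which variable is called $u_j$ and which is called $v_j$. We always take $u_1=x_1$. A pair is *plain* if $\omega_j=1$, and *tuned* otherwise. The last $n_K$ variables form the *pool*.

Define the mean, the spread and the rise by

$$m_j=\frac1{n_j}\sum_{i>2j}x_i,\qquad d_j=\frac{v_j-u_j}2,\qquad w_j=\frac{u_j+v_j}2-m_{j-1}.$$

These linear forms satisfy

$$u_j=m_{j-1}+w_j-d_j,\qquad v_j=m_{j-1}+w_j+d_j,\qquad m_j=m_{j-1}-\frac{2w_j}{n_j}. \tag{2}$$

The output of pair $j$ is the form $s_j=\alpha_jw_j-\gamma_jd_j$, where

$$\beta_j=1-\frac{\omega_j}R,\qquad \alpha_j=\frac{\omega_j}{\beta_j}-\frac{2R}{n_j},\qquad \gamma_j=\frac{\omega_j-1}{\beta_j}.$$

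Plain pairs have $\gamma_j=0$. Since $\alpha_j-\gamma_j=1/\beta_j-2R/n_j$, we always have

$$1\le\alpha_j-\gamma_j\le1+4/R,\qquad 0\le\gamma_j\le2. \tag{3}$$

The linear program of the chain is

$$\text{minimize } -d_1\quad\text{subject to}\quad e'x=n,\quad d_{j+1}=s_j\ \ (1\le j<K),\quad x\ge0. \tag{4}$$

We call the equations $d_{j+1}=s_j$ *links*. The point $e$ is feasible with cost 0, and all chains have the same cost vector. The last weight $\omega_K$ affects the form $s_K$, but does not affect problem (4).

Let $g_j=Rm_{j-1}-d_j$. By (2),

$$\beta_j(Rm_j-s_j)=(R-\omega_j)m_{j-1}-\omega_jw_j+(\omega_j-1)d_j=g_j-\omega_ju_j.$$

Link $j$ is therefore equivalent to

$$g_j=\omega_ju_j+\beta_jg_{j+1}. \tag{5}$$

The first lemma says that a good solution must open many pairs in the correct direction.

**Lemma 2.1** *Every chain has $c^*\le-R$. If $z$ is feasible and $d_{k+1}(z)\le0$ for some $1\le k<K$, then $d_1(z)<R$ and $\operatorname{gap}(z)\ge\exp(-4k/R)$.*

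**Proof:** Start from $m_0=1$ and set recursively $u_j=0$, $v_j=2Rm_{j-1}$ and $m_j=m_{j-1}(1-2(R-1)/n_j)>0$. Give the pool variables the value $m_K$. All $g_j$ vanish at this point, so it satisfies (5), and its cost is $-R$.

At $z$ we have $g_{k+1}\ge Rm_k\ge0$. Backward induction in (5) gives $g_j\ge u_j\ge0$ and $g_j\ge(1-2/R)g_{j+1}$ for $j\le k$. The first inequality implies $w_j\le u_j+d_j\le Rm_{j-1}$, and hence $m_j\ge(1-1/R)m_{j-1}$. It follows that

$$R-d_1(z)=g_1\ge R(1-3/R)^k\ge R\exp(-4k/R).$$

The result follows from $\operatorname{gap}(z)=1-d_1(z)/|c^*|$ and $|c^*|\ge R$. ∎

### 2.2 The barrier function on one pair

At a positive point define

$$\delta_j=\frac{d_j}{m_{j-1}},\qquad\lambda_j=\frac{w_j}{m_{j-1}}\quad(j\le K),\qquad\qquad\delta_{K+1}=\frac{s_K}{m_K}.$$

A positive feasible point is *relaxed from pair $j$* if it minimizes $p$ among the feasible points with the same first $j-1$ pairs and the same $d_j$. Such a point is also relaxed from every later pair. Central points are relaxed from pair 1.

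**Lemma 2.2** *If $x$ is relaxed from pair $j$, then $\lambda_j$ lies between $\gamma_j\delta_j/\alpha_j$ and a number $\lambda^0\ge0$ that satisfies $\lambda^0(1+\lambda^0)\le\delta_j^2$.*

**Proof:** For $j<K$, let $\varphi(a)$ be the minimum of $-\sum_{i>2j}\log x_i$ subject to $m_j=1$, $d_{j+1}=a$ and the links after link $j$. Its value is $+\infty$ if there is no positive solution. For $j=K$ let $\varphi\equiv0$.

The function $\varphi$ is convex, it is nonnegative by the inequality of the means, and $\varphi(0)=0$. It is therefore nonincreasing to the left of 0 and nondecreasing to the right.

Write $\delta=\delta_j$. The links are homogeneous, so $\lambda_j$ minimizes $H(\lambda)+\varphi(S(\lambda))$ on the interval $|\delta|-1<\lambda<n_j/2$, where

$$H(\lambda)=-\log\big((1+\lambda)^2-\delta^2\big)-n_j\log\Big(1-\frac{2\lambda}{n_j}\Big),\qquad S(\lambda)=\frac{\alpha_j\lambda-\gamma_j\delta}{1-2\lambda/n_j}.$$

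The function $H$ is strictly convex, and its minimizer $\lambda^0$ solves

$$\frac{1+\lambda}{(1+\lambda)^2-\delta^2}=\frac1{1-2\lambda/n_j}.$$

For $\lambda<0$ the left side exceeds 1 and the right side does not. Hence $\lambda^0\ge0$. Both sides are then at least 1, which gives $\lambda^0(1+\lambda^0)\le\delta^2$.

The derivative of $S$ has the sign of $\alpha_j-2\gamma_j\delta/n_j$. This is positive by (3), because $|\delta|<1+n_j/2$. So $\varphi\circ S$ is nonincreasing to the left of $\gamma_j\delta/\alpha_j$ and nondecreasing to the right. If $\lambda_j$ were outside the stated interval, a small move towards it would lower $H$ without raising $\varphi\circ S$. ∎

**Lemma 2.3** *Let $x$ be relaxed from a plain pair $j$.*

*(i) $0\le\lambda_j\le\min\{|\delta_j|,\delta_j^2\}$ and $\delta_{j+1}\ge0$.*

*(ii) If $|\delta_j|\le R/100$, then $\delta_{j+1}\le2\delta_j^2$.*

*(iii) Let $|\delta_j|\le\Theta\le R/100$ and $i=\lceil10\Theta\rceil+\ell$ with $\ell\ge0$. If pairs $j,\ldots,j+i-1$ are plain, then $\delta_{j+i}\le\frac12\,2^{-2^\ell}$.*

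*(iv) If $0\le\delta_j(x)\le\Delta$ with $\Delta\ge1$, and all ratios $y_i/x_i$ lie in $[3/4,5/4]$, then $\delta_j(y)\le2\Delta$.*

*(v) If $\delta_j(x)>\kappa^2$ and $d_j(z)\le0$, then $z$ is not within a factor $\kappa$ of $x$.*

**Proof:** Item (i) is lemma 2.2 with $\gamma_j=0$. If $|\delta_j|\le R/100$, then

$$\delta_{j+1}=\frac{\alpha_j\lambda_j}{1-2\lambda_j/n_j}\le\frac{1+4/R}{1-1/R}\,\lambda_j\le(1+6/R)\lambda_j,$$

which proves (ii).

If in addition $|\delta_j|\ge1/4$, then $\lambda_j\le\sqrt{\delta_j^2+1/4}-1/2\le|\delta_j|-1/6$. Hence $\delta_{j+1}\le\lambda_j+0.06\le|\delta_j|-0.1$. After $\lceil10\Theta\rceil$ plain pairs the value is thus at most $1/4$. From then on $2\delta$ is at most the square of its previous value, by (ii). This proves (iii).

For (iv), write $m=m_{j-1}(x)$. We have $m_{j-1}(y)\ge3m/4$ and

$$d_j(y)\le d_j(x)+\frac{u_j(x)+v_j(x)}8=m\Big(\delta_j+\frac{1+\lambda_j}4\Big)\le\frac32\Delta m .$$

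For (v), item (i) gives $u_j(x)\le m$, so $v_j(x)/u_j(x)\ge1+2\delta_j>\kappa^2$. If $z$ were within a factor $\kappa$, we would have $v_j(x)\le\kappa v_j(z)\le\kappa u_j(z)\le\kappa^2u_j(x)$. ∎

### 2.3 Extensions of a chain

A chain $E$ *extends* $T$ if it is obtained by appending zero or more pairs to $T$, with the same $n$. Every point feasible for $E$ is then feasible for $T$. We denote the two paths by $x_E(t)$ and $x_T(t)$.

Let $\psi(\rho)=\rho-1-\log\rho$. For positive $x$ and $y$,

$$f_t(x)-f_t(y)=\nabla f_t(y)'(x-y)+\sum_i\psi(x_i/y_i). \tag{6}$$

**Lemma 2.4** *Let $E$ extend a chain $T$ of length $K$. Let $y>0$ be feasible for $T$, with $\delta=\delta_{K+1}(y)$ and $|\delta|\le1/4$. Then some $\tilde y$ feasible for $E$ satisfies $f_t(\tilde y)\le f_t(y)+5\delta^2$.*

**Proof:** Assume $E\ne T$. Set $m=m_K(y)$ and $\lambda=\gamma_{K+1}\delta/\alpha_{K+1}$, so that $|\lambda|\le|\delta|$. Keep the first $K$ pairs of $y$, and set

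$$u_{K+1}=m(1+\lambda-\delta),\qquad v_{K+1}=m(1+\lambda+\delta).$$

Give all later variables the value $m(1-2\lambda/n_{K+1})$. The new entries have mean $m$. Moreover $d_{K+1}=s_K$, $s_{K+1}=0$, and all later spreads and rises vanish. The point is feasible for $E$ and has the cost of $y$.

The old entries contributed at least $-n_K\log m$ to $p$. The new ones contribute $-n_K\log m+\sum_{i>2K}\psi(\tilde y_i/m)$. Since $\psi(\rho)\le(\rho-1)^2$ for $\rho\ge1/2$, the sum is at most $2\lambda^2+2\delta^2+4\lambda^2/n_{K+1}\le5\delta^2$. ∎

**Lemma 2.5** *Let $E$ extend a chain $T$ of length $K$. If $\delta=\delta_{K+1}(x_T(t))$ satisfies $|\delta|\le1/4$, then*

$$\sum_i\psi\big(x_{E,i}(t)/x_{T,i}(t)\big)\le5\delta^2 .$$

**Proof:** Both points are feasible for $T$, so the gradient term in (6) vanishes for $y=x_T(t)$ and $x=x_E(t)$. The sum equals $f_t(x_E(t))-f_t(x_T(t))$, and lemma 2.4 bounds this difference. ∎

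We also need to know that an extension cannot close a pair that is wide open.

**Lemma 2.6** *Let $1\le\Delta\le R/300$ and $k\ge1$. Let $T$ have length $K=k+\lceil30\Delta\rceil+2$, with pairs $k,\ldots,K$ plain. If $\delta_{k+1}(x_T(t))>3\Delta$, then $\delta_{k+1}(x_E(t))>\Delta$ for every extension $E$ of $T$.*

**Proof:** Let $x=x_E(t)$. Since pair $k$ is plain, $\delta_{k+1}(x)\ge0$. Suppose that $\delta_{k+1}(x)\le\Delta$, and take $y$ on the segment from $x$ to $x_T(t)$ with $\delta_{k+1}(y)=3\Delta$.

On this segment $f_t$ is convex and is smallest at $x_T(t)$, so $\nabla f_t(y)'(x-y)\ge0$. By lemma 2.3(iv), some ratio $x_i/y_i$ is outside $[4/5,4/3]$, where $\psi>0.02$. Now (6) gives

$$f_t(x)>f_t(y)+0.02 .$$

Relax $y$ from pair $k+1$ in the chain $T$. This does not increase $f_t$, and by lemma 2.3(iii) the resulting point has $0\le\delta_{K+1}\le1/32$. Lemma 2.4 then gives a point feasible for $E$ with value at most $f_t(y)+5/1024<f_t(x)$. This contradicts the definition of $x$. ∎

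## 3 Exact derivatives

This section builds a corrector that answers each proposal after fixing only a few more pairs.

### 3.1 Contact of high order

**Lemma 3.1** *Let $T$ have length $K$, with its last pair plain and $0\le\delta_K(x_T(t_0))\le1/4$. Let $\ell=\lceil\log_2(r+1)\rceil$. One can reset $\omega_K$ and append $\ell$ plain pairs so that the resulting chain $C$ has the following property. For every extension $E$ of $C$,*

$$x_E(t_0)=x_T(t_0),\qquad x_E^{(i)}(t_0)=x_C^{(i)}(t_0)\quad(i=1,\ldots,r).$$

**Proof:** The point $x_T(t_0)$ does not depend on $\omega_K$. By lemma 2.3(i), it satisfies $0\le w_K\le d_K/4$. For $\omega_K=1$ we have $s_K\ge0$ there, and for $\omega_K=2$ we have $s_K\le(2w_K-d_K)/\beta_K\le0$. Choose $\omega_K\in[1,2]$ with $s_K(x_T(t_0))=0$.

By lemma 2.5, all extensions of the retuned chain pass through $x_T(t_0)$ at $t=t_0$. In particular the smooth function $\delta_{K+1}(x_C(t))$ vanishes at $t_0$, and is $O(|t-t_0|)$. Applying lemma 2.3(ii) to each of the $\ell$ new pairs, we obtain

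$$\delta_{K+\ell+1}(x_C(t))=O\big(|t-t_0|^{2^\ell}\big).$$

Now apply lemma 2.5 to $C$ and $E$. Since $\psi(\rho)\ge(\rho-1)^2/4$ near $\rho=1$,

$$x_E(t)-x_C(t)=O\big(|t-t_0|^{2^\ell}\big).$$

Both paths are smooth and $2^\ell\ge r+1$, so their derivatives agree up to order $r$. ∎

### 3.2 The effect of free recentering

A prediction near the boundary may have a lower cost than a central point with the same number of open pairs. Recentering it then opens further pairs. The next lemma limits this gain.

**Lemma 3.2** *Let $1\le k<K\le R/8$. Consider a chain of length $K$ in which no two consecutive pairs are tuned and pairs $k,\ldots,K$ are plain. Let $z$ be feasible with $d_{k+1}(z)\le0$, and let $x$ be a central point with $c'x=c'z$. Then $\delta_{k+1}(x)\le4\log n$.*

**Proof:** Forms without an argument are evaluated at $x$.

*First part: signs and sizes.* We have $0<d_1<R$, by lemma 2.1. A tuned pair is the first one or follows a plain pair, so its spread is nonnegative. Lemma 2.2 therefore gives $0\le w_j\le|d_j|$ for every $j$, and the means $m_j$ are nonincreasing from $m_0=1$.

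A plain pair has a nonnegative output. A tuned pair has $s_j\ge\gamma_j(w_j-d_j)\ge-\gamma_jm_{j-1}$. Using (3), we find in both cases

$$-2\le d_{j+1}\le(1+4/R)|d_j|. \tag{7}$$

Hence $|d_j|\le2R$ and $m_{j-1}-m_j\le2/R$. By symmetry all pool variables of $x$ equal $M=m_K$, and $3/4\le M\le1$.

*Second part: feasible directions.* Consider vectors $h$ that satisfy the links, $e'h=0$ and $d_1(h)=0$. The values $u_i(h)$ may be chosen freely. They determine $w_i(h)$, $m_i(h)$ and $d_{i+1}(h)$ recursively, by (2) and the links.

Let $h^j$ be the vector of this kind with $u_j=1$, all other $u_i=0$, and equal pool entries. Its first $j-1$ pairs vanish, and $v_j(h^j)=w_j(h^j)=1$. Induction with (3) shows that $m_i(h^j)\le0$ for all $i$, and that

$$w_i(h^j)\ge d_i(h^j)\ge1\qquad(i>j).$$

Let $j\le k$. Iterating (5) gives $0=g_j(h^j)=\omega_j+\beta_j\cdots\beta_k\,g_{k+1}(h^j)$. Since $\beta_j\cdots\beta_k\ge3/4$,

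$$d_{k+1}(h^j)=Rm_k(h^j)-g_{k+1}(h^j)\le3 .$$

The vector $x-z$ agrees on all pairs with $\sum_j(u_j(x)-u_j(z))h^j$. As $u_j(z)\ge0$ and $d_{k+1}(z)\le0$, we conclude that

$$d_{k+1}\le3\sum_{j\le k}u_j . \tag{8}$$

*Third part: the sum in (8).* The direction $h^j$ is feasible and has zero cost, so $\sum_ih^j_i/x_i=0$. Subtracting $e'h^j/M=0$, we obtain

$$\frac1{u_j}+\frac1{v_j}=\frac2M+\sum_{i=j+1}^K2d_i(h^j)\Big(\frac1M-\frac1{v_i}\Big). \tag{9}$$

The terms with $i>k$ are nonnegative, because there $d_i\ge0$ and so $v_i\ge m_{i-1}\ge M$.

If $d_{k+1}<3$, then $\delta_{k+1}<4$ and we are done. Otherwise we show by backward induction that $d_j\ge3$ and $u_j\le2/(k-j+3)$ for all $j\le k$.

Assume $d_i\ge3$ for $j<i\le k+1$. For these indices $v_i\ge6$, and each contributes at least 1 to (9). Thus $1/u_j+1/v_j\ge k-j+3$. A negative $d_j$ would give $|d_j|\le2$ and $d_{j+1}<3$, by (7). So $u_j\le v_j$, and $u_j\le2/(k-j+3)\le2/3$. Consequently

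$$3\le d_{j+1}=(\alpha_j-\gamma_j)d_j-\alpha_j(m_{j-1}-u_j)\le(1+4/R)d_j-\frac1{12},$$

which forces $d_j\ge3$.

Summing, $\sum_{j\le k}u_j\le2\log(k+2)\le\log n$. The result follows from (8) and $m_k\ge3/4$. ∎

### 3.3 The adversary

Set $\Delta=\kappa^2$ for a $\kappa$-corrector and $\Delta=2\log n$ for a free corrector. Assume $R\ge300\Delta$.

**Algorithm 3.3** *Adversary: given $r$ and $\Delta$.*

> $C:=$ the chain with one plain pair.
>
> Repeat, for each proposal $(z,t)$:
>
> 1. Let $k$ be the length of $C$. Form $T$ by appending $\lceil30\Delta\rceil+2$ plain pairs to $C$, the first one oriented so that $d_{k+1}(z)\le0$.
> 2. For a $\kappa$-corrector, reject if $\delta_{k+1}(x_T(t))>3\Delta$. For a free corrector, reject unless $z$ is positive, feasible for $T$ and of negative cost; if $z$ is accepted, reset $t$ so that $c'x_T(t)=c'z$.
> 3. If the proposal is rejected, report failure and set $C:=T$.
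> 4. Otherwise let $C$ be the chain given by lemma 3.1 for $T$ and $t$. Return $t$, $x_C(t)$ and its first $r$ derivatives.
>
> Until the method stops.

**Lemma 3.4** *Each iteration lengthens $C$ by at most $\nu=30\Delta+4+\log_2(r+1)$. Suppose that the lengths stay at most $n/4$ for a $\kappa$-corrector, or at most $R/8$ for a free corrector. Then the algorithm is well defined, and all answers given so far are legitimate for every extension of the current chain.*

**Proof:** The bound on the length is immediate. The chain $C$ always ends with a plain pair and has no consecutive tuned pairs. Each new $C$ extends the previous one, so only the latest answer needs checking.

Suppose that the proposal is rejected. For a $\kappa$-corrector, lemma 2.6 gives $\delta_{k+1}(x_E(t))>\kappa^2$ for every extension $E$, and lemma 2.3(v) shows that failure is allowed. For a free corrector, the reason for rejection persists because extensions have smaller feasible sets.

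Suppose that it is accepted. Then $0\le\delta_{k+1}(x_T(t))\le3\Delta$, by the test in step 2 or by lemma 3.2. By lemma 2.3(iii), the last pair of $T$ has $0\le\delta\le1/4$. So lemma 3.1 applies, and the returned data are correct for every extension. The point $x_T(t)$ is preserved, so the value of $t$ used by the free corrector is also correct. ∎

## 4 Approximate derivatives

The weights chosen by the adversary are real numbers that depend on the method. When the derivatives carry small errors, no tuning is needed. Let $\eta=1/(20\sqrt n)$.

**Lemma 4.1** *For any problem (1) and any real $t$, the function $\tau\mapsto x(t+\tau)$ extends holomorphically to the complex disc $|\tau|\le\eta$. On this disc $\|x(t+\tau)-x(t)\|_{x(t)}\le0.1$.*

**Proof:** Scale the problem about $x(t)$, and let $P$ be the orthogonal projection onto the scaled feasible directions. A positive point $e+y$ is central for $t+\tau$ if and only if $Py=y$ and $P[1/(1+y_i)]=\exp(\tau)Pe$. Equivalently,

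$$y=(1-\exp\tau)Pe+P\Big[\frac{y_i^2}{1+y_i}\Big].$$

For $|\tau|\le\eta$, the right side maps the complex ball $\|y\|\le0.1$ into the ball of radius $0.07$, with Lipschitz constant below $0.3$. Its iterates from $y=0$ are holomorphic in $\tau$ and converge uniformly. For real $\tau$ the limit is real, and so gives the central point. ∎

**Lemma 4.2** *Let $1\le\Delta\le R/300$ and $B\ge\log n$. There is an integer $\nu=O(\Delta+\log(r+B))$ with the following property. Consider a chain of plain pairs with $\delta_j(x(t))\le\Delta$. Form $\bar x(\cdot)$ from $x(\cdot)$ by replacing both entries of each pair $i\ge j+\nu$ by their average. Then*

$$\|\bar x^{(i)}(t)-x^{(i)}(t)\|_{x(t)}\le2^{-B}\qquad(i=0,\ldots,r).$$

**Proof:** Take $\nu=\lceil20\Delta\rceil+\ell$, with $\ell$ to be chosen. Let $F(\tau)$ be the vector $x(t+\tau)-\bar x(t+\tau)$ divided componentwise by $x(t)$. Its entries on a pair $i\ge j+\nu$ are $\pm d_i(x(t+\tau))$ divided by $u_i(x(t))$ or $v_i(x(t))$, and its other entries vanish.

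For real $|\tau|\le\eta$, lemmas 4.1 and 2.3(iv) give $0\le\delta_j(x(t+\tau))\le2\Delta$. By lemma 2.3(iii),

$$\sum_{i\ge j+\nu}\delta_i(x(t+\tau))\le2^{-2^\ell},$$

and each term is at most $1/4$. At $x(t)$ these pairs therefore have $u_i,v_i\ge\frac34m_{i-1}$ and $(u_i+v_i)/2\le\frac{17}{16}m_{i-1}$. With lemma 4.1, this gives $\|F\|\le3\cdot2^{-2^\ell}$ on the real diameter and $\|F\|\le2\sqrt n$ on the disc.

We use the two-constants theorem [14]. A holomorphic function bounded by $M_1$ on a domain, and by $M_0\le M_1$ on a boundary arc, is bounded by $M_0^aM_1^{1-a}$ at a point from which the arc has harmonic measure $a$. In either half disc, the diameter has harmonic measure at least $1-\frac4\pi\arctan\frac13>\frac12$ from points with $|\tau|\le\eta/3$. Applying this to linear functionals of $F$, and then using Cauchy's estimate,

$$\|F^{(i)}(0)\|\le i!\,(3/\eta)^i\,(6\sqrt n)^{1/2}\,2^{-2^{\ell-1}}.$$

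It suffices to have $2^{\ell-1}\ge B+(r+1)\log_2(60r\sqrt n)$. Since $B\ge\log n$, some $\ell=O(\log(r+B))$ does this. ∎

## 5 Complexity of the predictors

We can now count iterations. The first theorem is the main result.

**Theorem 5.1** *Let $\kappa>1$, $R=\lfloor\sqrt n/2\rfloor\ge300\kappa^2$ and $1\le q\le\sqrt n$. Consider a deterministic method of order $r$ that attains $q$ bits on every chain with a $\kappa$-corrector. In the worst case it makes more than*

$$\frac{qR/6-1}{30\kappa^2+4+\log_2(r+1)}$$

*iterations. For fixed $\kappa$ this is $\Omega(\sqrt n\,q/\log(r+1))$.*

**Proof:** Suppose that the method never exceeds this number, and run it against algorithm 3.3. By lemma 3.4 the answers are those of a legitimate run. The method therefore stops when $C$ has some length $k\le qR/6\le n/12$.

Let $z$ be its output. Append one more pair, oriented so that $d_{k+1}(z)\le0$. The run is also legitimate for this chain. By lemma 2.1, either $z$ is infeasible or

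$$\operatorname{gap}(z)\ge\exp(-2q/3)>2^{-q},$$

a contradiction. ∎

**Theorem 5.2** *Let $R\ge600\log n$. Consider a deterministic method of order $r$ that attains one bit on every chain with a free corrector. In the worst case it makes more than*

$$\frac{R/8-1}{60\log n+4+\log_2(r+1)}=\Omega\Big(\frac{\sqrt n}{\log(nr)}\Big)$$

*iterations.*

**Proof:** Repeat the previous proof with $\Delta=2\log n$. The length of $C$ now stays at most $R/8$, as lemma 3.4 requires. On the final chain, the output is infeasible or has gap at least $\exp(-1/2)>1/2$. ∎

**Finite precision:** A corrector has *precision $B$* if each vector that it returns may differ from the true $x^{(i)}(t)$ by $2^{-B}$ in the norm $\|\cdot\|_{x(t)}$. The next theorem uses a single problem, up to a permutation of the variables. Its coefficients are rational numbers of $O(\log n)$ bits.

**Theorem 5.3** *There is an absolute constant $c_0>0$ with the following property. Let $\kappa>1$, $R\ge300\kappa^2$, $1\le q\le\sqrt n$ and $B\ge\log n$. Take the chain of $\lfloor n/4\rfloor$ plain pairs, and orient all pairs after the first by independent fair coins. There is a $\kappa$-corrector of precision $B$ against which every randomized method of order $r$ making at most*

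$$\frac{c_0\sqrt n\,q}{\kappa^2+\log(r+B)}$$

*iterations attains $q$ bits with probability at most $1/4$.*

**Proof:** Changing an orientation only exchanges two coordinates of the path. The numbers $\delta_j(x(t))$ therefore do not depend on the coins. Take $\nu$ from lemma 4.2 with $\Delta=\kappa^2$.

The corrector exposes the orientations in order, starting with only the first exposed. Given $(z,t)$, it exposes new pairs until it finds a pair $j$ with $d_j(z)\le0$.

- If $\delta_j(x(t))>\kappa^2$, it reports failure, as lemma 2.3(v) allows.
- Otherwise it exposes $\nu$ more pairs and returns the data of $\bar x$ from lemma 4.2.

If the chain is exhausted, it answers exactly from then on. The final output is scanned in the same way as a proposal.

Every answer depends only on exposed orientations. Given the past, each newly scanned pair thus ends the scan with probability at least $1/2$. After at most $N$ iterations and the final scan, the expected number of exposed pairs is at most $3+N(\nu+2)$. For a suitable $c_0$ this is at most $qR/24$.

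By Markov's inequality, with probability at least $3/4$ no more than $qR/6$ pairs are exposed. In that event the output $z$ has $d_j(z)\le0$ for some $2\le j\le qR/6$. By lemma 2.1 it does not attain $q$ bits. ∎

**The order of the bound:** The logarithm in theorem 5.1 cannot be removed. All chains belong to the class in the next statement, so the two theorems match for fixed $\kappa\ge2$ and $\log n\le q\le\sqrt n$.

**Theorem 5.4** *Let $\kappa\ge2$. Some deterministic method of order $r$, with a $\kappa$-corrector, attains $q$ bits in $O(1+\sqrt n(q+\log n)/\log(r+1))$ iterations on every problem (1) with $\|c\|\le1$ and $c'e-c^*\ge1$.*

**Proof:** By [5, lemma 4.1], $\|e-x(t)\|_{x(t)}\le0.015$ when $\exp(-t)\ge100\|c\|$. By [5, lemma 3.3], $c'x(t)-c^*\le n\exp(-t)$. We may therefore start by proposing $(e,-\log100)$, and need only increase $t$ by $O(q+\log n)$. For $r<144$, propose $(x(t),t+\eta)$ and use lemma 4.1.

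Let $r\ge144$. The extensions in lemma 4.1 join into one function on the strip $|\operatorname{Im}\tau|<\eta$. The map

$$\tau(\xi)=\frac{2\eta}\pi\log\frac{1+\xi}{1-\xi}$$

takes the unit disc onto this strip. Let $Y(\xi)=[x_i(t+\tau(\xi))/x_i(t)]$.

A point $\tau$ of the strip is reached in at most $|\tau|/\eta+2$ moves of length at most $\eta$, each starting on the real axis. Each move changes $[\log x_i]$ by at most $1/9$ in norm. Hence $\|[\log Y_i(\xi)]\|\le\log(2/(1-|\xi|))$. It follows that $\|Y(\xi)-e\|$ and all $1/|Y_i(\xi)|$ are at most $2/(1-|\xi|)$.

The derivatives at $t$ determine the Taylor polynomial of $Y$ of degree $r$. Evaluate it at $\xi=1-2a$, where $a=r^{-1/2}$. Cauchy's estimate on $|\xi|=1-a$ bounds the error by

$$\frac2a\sum_{i>r}(1-a)^i\le2a^{-2}\exp(-ar).$$

Relative to the new central point, the error is at most $2r^{3/2}\exp(-\sqrt r)<0.1$. The prediction is accepted, and $t$ increases by $(2\eta/\pi)\log(\sqrt r-1)$. ∎

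## 6 Conclusion

**Derivatives and projection matrices:** For deterministic methods that must predict within a fixed factor $\kappa\ge2$, and for $\log n\le q\le\sqrt n$, the best use of $r$ derivatives improves the short-step iteration count by a factor of order exactly $\log(r+1)$. The projection matrix from which the derivatives are computed carries much more information. Jiang, Kyng and Zöcklein [6] reduce the multiplier by a constant factor with one matrix inversion, followed by randomized coordinate steps that use the matrix directly. By theorem 5.2, a deterministic method that sees only derivatives needs order $2^{\Omega(\sqrt n)}$ to halve the gap in a bounded number of iterations.

**Randomization with exact derivatives:** Determinism cannot simply be dropped from theorem 5.1. The path is analytic, so at all but isolated values of $t$ its first $n$ derivatives span the directions of its affine hull. This hull contains an optimal solution. For $r\ge n$, one call at a random point near $e$ therefore gives enough information to solve the problem. The adversary of section 3 makes each visited point one of the exceptions, and theorem 5.3 shows that the advantage of a random point disappears under very small errors.

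**Open cases:** We have not treated randomized methods with exact derivatives of low order, or accuracies beyond $\sqrt n$ bits. For the free corrector our bound covers only the first bit, and we do not know whether it grows in proportion to $q$.

## References

[1] N. Agarwal and E. Hazan. Lower bounds for higher-order convex optimization. In *Proc. of the 31st Conference on Learning Theory*, PMLR 75:774–792, 2018.

[2] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2:140–178, 2018.

[3] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, 113:1–14, 2008.

[4] A. Fiacco and G. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques.* Wiley, New York, 1968.

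[5] C. C. Gonzaga. *An Algorithm for Solving Linear Programming Problems in $O(n^3L)$ Operations.* Memorandum UCB/ERL M87/10, University of California, Berkeley, 1987.

[6] S. Jiang, R. Kyng, and G. Zöcklein. *Solving Linear Programs in Truly Matrix Multiplication Time.* arXiv:2612.24403, 2026.

[7] N. Karmarkar, J. C. Lagarias, L. Slutsman, and P. Wang. Power series variants of Karmarkar-type algorithms. *AT&T Technical Journal*, 68:20–36, 1989.

[8] M. Kaul and L. A. Végh. *Markov Decision Processes Have Exponential Straight Line Complexity.* arXiv:2612.34243, 2026.

[9] R. D. C. Monteiro, I. Adler, and M. G. C. Resende. A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. *Mathematics of Operations Research*, 15:191–214, 1990.

[10] M. Mut and T. Terlaky. *A Tight Iteration-Complexity Upper Bound for the MTY Predictor-Corrector Algorithm via Redundant Klee–Minty Cubes.* Preprint, Lehigh University, 2014.

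[11] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York, 1983.

[12] Yu. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, Boston, 2004.

[13] G. Pataki and A. Touzov. How do exponential size solutions arise in semidefinite programming? *SIAM Journal on Optimization*, 34, 2024.

[14] T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.

[15] G. Sonnevend, J. Stoer, and G. Zhao. On the complexity of following the central path of linear programs by linear extrapolation II. *Mathematical Programming*, 52:527–553, 1991.

[16] M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research*, 62:233–252, 1996.

[17] L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics*, 60:901–915, 2020.
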